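# AN ITERATIVE OPTIMAL STOPPING METHOD WITHOUT MONOTONICITY, WITH APPLICATIONS TO INFINITE ACTIVITY JUMPS, IMPULSE CONTROL AND ZERO DISCOUNT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative optimal stopping method solves a problem for a Feller process through a sequence of problems for a simpler base process, killed at rate $\lambda$. Its usual convergence proof rests on monotonicity, which requires $\lambda$ to dominate the intensity of the added jumps. We ask what happens when it does not, and in particular when the intensity is infinite. If the base resolvent at $\mu$, composed with the perturbation, has norm $o(1/\log\mu)$, we prove geometric convergence in the supremum norm for all large $\lambda$ (see Theorem 2.1 and Theorem 2.2). For Lévy processes with a symmetric base and integrable kernels, the iteration converges for all data if and only if $\lambda$ exceeds an explicit finite threshold. Its worst-case rate is then exactly the supremum of a Fourier symbol (see Theorem 2.3). When jumps and drift are added to a Brownian base, the kernel condition is equivalent to a Dini condition on the anisotropy of the small jumps, which always holds in dimension one. Rewards are bounded and belong to a space on which both semigroups are strongly continuous.

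Optimal stopping; Feller process; Lévy process; Iterative optimal stopping; Unbounded perturbation.

2020 *Mathematics Subject Classification.* Primary 60G40; 60J25, Secondary 60G51; 47D07; 65K15.

## 1. Introduction

Iterated optimal stopping goes back to the theory of impulse control [2, 3]. It was later used to remove jumps [4] and regime changes [5] from a stopping problem. Dai and Menoukeu-Pamen [1] unified these uses for Feller processes.

More precisely, let $X$ be a Feller process with generator $\mathcal A=\mathcal A_0+\mathcal B$, where $\mathcal A_0$ generates a simpler process $Y$. For $a>0$, one wishes to compute

$$V(x):=\sup_\tau \boldsymbol E^x\Big[\int_0^\tau e^{-as}f(X(s))\,\mathrm ds+e^{-a\tau}g(X(\tau))\Big]. \tag{1.1}$$

The method fixes $\lambda\ge0$ and iterates

$$w_{n+1}(x):=\sup_\tau \boldsymbol E^x\Big[\int_0^\tau e^{-(a+\lambda)s}(f+\lambda w_n+\mathcal Bw_n)(Y(s))\,\mathrm ds+e^{-(a+\lambda)\tau}g(Y(\tau))\Big]. \tag{1.2}$$

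In [1, 4] the operator $\lambda+\mathcal B$ is bounded and positive, so the iteration is monotone. For a jump operator this means that $\lambda$ is at least the jump intensity. Infinite activity is therefore excluded, as noted in [1, Remark 4.1]. However, $V$ is a fixed point of (1.2) for every $\lambda$. This suggests the question studied here: *for which $\lambda$ does the iteration actually converge, and how fast?*

For Lévy processes we obtain an exact answer. Let $\psi$ and $\psi_0$ be the characteristic exponents of $X$ and $Y$. Suppose that $Y$ is symmetric and that the kernels in Assumption 2.3 are integrable. Put

$$\rho(\lambda):=\sup_{\xi\in\mathbb R^d}\frac{|\lambda+\psi_0(\xi)-\psi(\xi)|}{a+\lambda+\psi_0(\xi)}. \tag{1.3}$$

Then (1.2) converges uniformly for all bounded uniformly continuous data if and only if $\rho(\lambda)<1$, and in that case $\rho(\lambda)$ is its exact worst-case rate. The condition holds precisely above a finite threshold, even for infinite intensity. Thus the linear von Neumann test decides the convergence of this nonlinear scheme in the supremum norm, although a single step need not be a contraction (see Section 3.2.1).

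In particular, the problem (1.1) for any one-dimensional Lévy process with a nonzero Brownian part can be solved by iterating Brownian stopping problems. Even for finite intensity, giving up monotonicity can improve the rate considerably (see Section 3.2.2).

For general Feller processes, under a relative smallness condition on $\mathcal B$, we prove convergence for all large $\lambda$. The main observation is that (1.2) is a monotone iteration for $X$ itself, with a slightly displaced obstacle (see Lemma 2.3). The same observation covers the monotone convex operators $\mathsf F$ and $\mathsf G$ of [1], for starting points in a prescribed ball.

The closest earlier results are the monotone ones in [1, 4]. In numerical work, infinite activity is commonly handled by replacing the small jumps with a diffusion [6, 7]. This changes the process, whereas (1.2) does not. In a Hilbert energy norm, the contraction property of iterations such as (1.2) is the classical projection argument of Lions and Stampacchia [8]. That argument needs finite energy and does not by itself control the supremum norm. To the best of our knowledge, uniform convergence of (1.2) for unbounded $\mathcal B$, the threshold and the exact rate are new.

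Several of our tools are borrowed. Penalisation is taken from [3, 9], and the convex barriers in Theorem 2.2 follow [10, 1]. Our way of measuring $\mathcal B$ is that of Desch–Schappacher perturbation theory [11, Section III.3]. Slowly varying cut-offs were used by Sjöstrand [12] to pass between $L^2$ and other norms in Wiener's lemma.

The paper is organised as follows. Section 2 defines the scheme and proves the main theorems. Section 3 treats Lévy processes with a Brownian part. Section 4 treats state dependent intensities and a deterministic base. Section 5 deals with impulse control and zero discount.

The following notation is used throughout:

- $\mathcal C_b(\mathsf E)$ and $\mathcal C_*(\mathsf E)$ are the spaces of continuous functions that are bounded and that converge at infinity, respectively;
- $BUC(\mathbb R^d)$ is the space of bounded uniformly continuous functions;
- $\mathcal C_b^\infty$ is the space of smooth functions on $\mathbb R^d$ that are bounded together with each derivative;
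- $\|\cdot\|$ is the supremum norm or the induced operator norm, and $\|\cdot\|_p$ is the $L^p$ norm.

## 2. Problem formulation and Main theorems

Let $X$ and $Y$ be conservative Feller processes on a locally compact separable metric space $\mathsf E$. Fix a closed subspace $\mathbb X\subseteq\mathcal C_b(\mathsf E)$ that contains the constants and is stable under maxima. We require both transition semigroups to act on $\mathbb X$ as strongly continuous semigroups. One may always take $\mathcal C_*(\mathsf E)$, and for Lévy processes one may take $BUC(\mathbb R^d)$. All data belong to $\mathbb X$.

The generators on $\mathbb X$ are $\mathcal A$ and $\mathcal A_0$, and the resolvents are $\mathcal R_\mu$ and $\mathcal R^0_\mu$. Stopping times may be infinite, in which case the terminal reward is zero. For $h,g\in\mathbb X$ and $\mu>0$, set

$$\mathcal S_\mu(h,g)(x):=h(x)+\sup_\tau\boldsymbol E^x\big[e^{-\mu\tau}(g-h)(X(\tau))\big],$$

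and define $\mathcal S^0_\mu$ in the same way with $Y$. By Dynkin's formula, $\mathcal S_\mu(\mathcal R_\mu f,g)$ is the value function (1.1) with discount rate $\mu$. Both operators satisfy

$$\|\mathcal S_\mu(h,g)-\mathcal S_\mu(h',g')\|\le2\|h-h'\|+\|g-g'\|. \tag{2.1}$$

The iterates need not lie in the domain of $\mathcal B$, so we first give a meaning to (1.2).

**Definition 2.1.** For $u\in D(\mathcal A)$, put $\mathcal K_\mu u:=u-\mathcal R^0_\mu(\mu-\mathcal A)u$, and let

$$\varepsilon(\mu):=\sup\{\|\mathcal K_\mu u\|;\ u\in D(\mathcal A),\ \|u\|\le1\}.$$

When $\varepsilon(\mu)<\infty$, we extend $\mathcal K_\mu$ to $\mathbb X$ by continuity.

On $D(\mathcal A)\cap D(\mathcal A_0)$ we have $\mathcal K_\mu=\mathcal R^0_\mu\mathcal B$. The supremum may be taken over any core of $\mathcal A$. The definition and the resolvent identity give

$$\mathcal R^0_\mu=(I-\mathcal K_\mu)\mathcal R_\mu,\qquad \mathcal K_\mu=\big(I+(\mu'-\mu)\mathcal R^0_\mu\big)\mathcal K_{\mu'}. \tag{2.2}$$

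Hence the finiteness of $\varepsilon(\mu)$ does not depend on $\mu$. It is assumed for the rest of this section.

From now on $\mu:=a+\lambda$ and $\theta:=\lambda/\mu$. Given $\mathsf F,\mathsf G:\mathbb X\to\mathbb X$, we consider, as in [1], the equation

$$V=\mathcal T_{\mathsf F,\mathsf G}V:=\mathcal S_a(\mathcal R_a\mathsf FV,\mathsf GV). \tag{2.3}$$

Our scheme is

$$w_{n+1}=\mathcal T_\lambda w_n,\qquad \mathcal T_\lambda w:=\mathcal S^0_\mu(\mathcal R^0_\mu\mathsf Fw+Mw,\mathsf Gw),\qquad M:=\lambda\mathcal R^0_\mu+\mathcal K_\mu. \tag{2.4}$$

For $\mathsf F\equiv f$ and $\mathsf G\equiv g$, equation (2.3) is (1.1), and (2.4) agrees with (1.2) whenever $w_n\in D(\mathcal A)\cap D(\mathcal A_0)$.

We need penalisation in the following form, which holds equally for $Y$.

**Lemma 2.1.** *For $h,g\in\mathbb X$ and $p>0$, the equation $v=h+p\mathcal R_\mu(g-v)^+$ has a unique solution in $\mathbb X$. If $h_p\to h$ in $\mathbb X$ and $v_p=h_p+p\mathcal R_\mu(g-v_p)^+$, then $v_p\to\mathcal S_\mu(h,g)$ in $\mathbb X$ as $p\to\infty$.*

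Proof. First let $h=0$. The equation is equivalent to $v=p\mathcal R_{\mu+p}(v\vee g)$, whose right side is a contraction. The solution satisfies $v\ge p\mathcal R_{\mu+p}g$, so $g-v\le\eta:=\|g-p\mathcal R_{\mu+p}g\|$. For every $\tau$,

$$v(x)=\boldsymbol E^x\Big[\int_0^\tau e^{-\mu s}p(g-v)^+(X(s))\,\mathrm ds+e^{-\mu\tau}v(X(\tau))\Big].$$

This gives $v\ge\mathcal S_\mu(0,g)-\eta$. Taking the entry time into $\{v\le g\}$ gives $v\le\mathcal S_\mu(0,g)$.

In general, subtracting $h_p$ yields

$$\|v_p-\mathcal S_\mu(h_p,g)\|\le\|(I-p\mathcal R_{\mu+p})(g-h_p)\|.$$

We conclude by strong continuity and (2.1). □

Write $\mathcal U(\varphi,g):=\mathcal S_\mu(\mathcal R_\mu\varphi,g)$. This operator is monotone and jointly convex, and

$$\mathcal U(\varphi+\mu c,g+c)=\mathcal U(\varphi,g)+c\quad\text{for }c\in\mathbb R. \tag{2.5}$$

**Lemma 2.2.** *If $v=\mathcal S_a(\mathcal R_a\varphi,g)$, then*

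$$v=\mathcal U(\varphi+\lambda v,g)=\mathcal S^0_\mu(\mathcal R^0_\mu\varphi+Mv,g).$$

*In particular, a solution of (2.3) is a fixed point of $\mathcal T_\lambda$ for every $\lambda\ge0$.*

Proof. Let $v_p=\mathcal R_a(\varphi+p(g-v_p)^+)$, so that $v_p\to v$. Then

$$v_p=\mathcal R_\mu(\varphi+\lambda v_p)+p\mathcal R_\mu(g-v_p)^+.$$

Applying $I-\mathcal K_\mu$ gives $v_p=\mathcal R^0_\mu\varphi+Mv_p+p\mathcal R^0_\mu(g-v_p)^+$. Now apply Lemma 2.1 to both identities. □

### 2.1. Convergence for large $\lambda$

In this subsection we make the following assumption.

**Assumption 2.1.** $\varepsilon(\mu)\log\mu\to0$ *as* $\mu\to\infty$.

Take $\lambda$ so large that $\varepsilon(\mu)<1$, and put

$$L_\mu:=(I-\mathcal K_\mu)^{-1}-I,\qquad Q:=\lambda\mathcal R_\mu.$$

With the iterates (2.4) we associate the sequences

$$z_0:=0,\qquad z_{n+1}:=Qz_n+L_\mu(w_n-w_{n+1}),\qquad y_n:=w_n-z_n.$$

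The next lemma converts the scheme for $Y$ into a scheme for $X$.

**Lemma 2.3.** *For all $n\ge0$,*

$$y_{n+1}=\mathcal U(\mathsf Fw_n+\lambda y_n,\ \mathsf Gw_n-z_{n+1}).$$

Proof. Let $v_p$ solve

$$v_p=\mathcal R^0_\mu(\mathsf Fw_n+\lambda w_n)+\mathcal K_\mu w_n+p\mathcal R^0_\mu(\mathsf Gw_n-v_p)^+.$$

Then $v_p\to w_{n+1}$ by Lemma 2.1. Apply $I+L_\mu$, and use $(I+L_\mu)\mathcal R^0_\mu=\mathcal R_\mu$ and $(I+L_\mu)\mathcal K_\mu=L_\mu$. We get

$$v_p=h_p+p\mathcal R_\mu(\mathsf Gw_n-v_p)^+,\qquad h_p:=\mathcal R_\mu(\mathsf Fw_n+\lambda w_n)+L_\mu(w_n-v_p).$$

The functions $h_p$ converge to $h:=\mathcal R_\mu(\mathsf Fw_n+\lambda y_n)+z_{n+1}$. Lemma 2.1, now for $X$, shows that $w_{n+1}=\mathcal S_\mu(h,\mathsf Gw_n)$. Subtracting $z_{n+1}$ from both arguments gives the claim. □

Each step displaces the obstacle by much more than the contraction gap $1-\theta$ could absorb. The displacements nevertheless stay small, because they are driven by differences of iterates.

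**Lemma 2.4.** *Suppose Assumption 2.1 holds. Fix $b\in(0,a)$ and put $\gamma:=\lambda/(\lambda+b)$. There is $\delta(\lambda)$, depending only on $a$, $b$ and the two processes and tending to $0$ as $\lambda\to\infty$, such that for every $v\in\mathbb X$ and every $n$,*

$$\gamma^{-n}\|z_n\|\le\delta(\lambda)\max_{k\le n}\gamma^{-k}\|w_k-v\|.$$

Proof. Put $e_k:=w_k-v$. For $n\ge1$, summation by parts gives

$$z_n=-L_\mu e_n+Q^{n-1}L_\mu e_0+\sum_{j=0}^{n-2}Q^j(I-Q)L_\mu e_{n-1-j}.$$

Write $Q=\theta P$, where $P:=\mu\mathcal R_\mu$ is a contraction. Let $s:=\theta/\gamma=1-(a-b)/\mu$. The stated inequality holds with

$$\delta(\lambda):=(1+\gamma^{-1})\|L_\mu\|+\gamma^{-1}\sum_{j\ge0}s^j\|P^j(I-Q)L_\mu\|.$$

For $j\ge1$, the operator $P^j$ is the average of the transition operators of $X$ at time $t/\mu$ against the Gamma density $\pi_j(t)=t^{j-1}e^{-t}/(j-1)!$. Since $\pi_{j+1}(t)=t\pi_j(t)/j$,

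$$\|P^j(I-P)\|\le\int_0^\infty|1-t/j|\,\pi_j(t)\,\mathrm dt\le j^{-1/2}.$$

Hence, for all $j\ge0$,

$$\|P^j(I-P)\|\le\frac2{\sqrt{j+1}},\qquad \|P^j(I-P)^2\|\le\|P^{\lfloor j/2\rfloor}(I-P)\|^2\le\frac8{j+1}.$$

On $D(\mathcal A_0)$ we have $L_\mu u=\mathcal R_\mu(\mu-\mathcal A_0)u-u$. Thus $-L_\mu$ is the operator of Definition 2.1 with $X$ and $Y$ exchanged. By (2.2) with $\mu'=\sqrt\mu$,

$$L_\mu=(I-P+\mu^{-1/2}P)L_{\sqrt\mu}.$$

Also $I-Q=I-P+(a/\mu)P$. For $\mu\ge\max\{1,a^2\}$ it follows that $\|L_\mu\|\le3\|L_{\sqrt\mu}\|$ and

$$\|P^j(I-Q)L_\mu\|\le\Big(\frac8{j+1}+\frac4{\sqrt{\mu(j+1)}}+\frac1\mu\Big)\|L_{\sqrt\mu}\|\le\Big(\frac{10}{j+1}+\frac3\mu\Big)\|L_{\sqrt\mu}\|.$$

Finally,

$$\sum_{j\ge0}\frac{s^j}{j+1}=\frac1s\log\frac\mu{a-b},\qquad\sum_{j\ge0}\frac{s^j}\mu=\frac1{a-b},\qquad\|L_{\sqrt\mu}\|\le\frac{\varepsilon(\sqrt\mu)}{1-\varepsilon(\sqrt\mu)}.$$

Therefore $\delta(\lambda)=O(\varepsilon(\sqrt\mu)\log\mu)$, which tends to $0$. □

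**Theorem 2.1.** *Suppose Assumption 2.1 holds, and let $\mathsf F\equiv f$ and $\mathsf G\equiv g$. For each $b\in(0,a)$ there is $\lambda_1$ such that, for all $\lambda\ge\lambda_1$ and all $f,g,w_0\in\mathbb X$,*

$$\|w_n-V\|\le2\Big(\frac\lambda{\lambda+b}\Big)^n\|w_0-V\|.$$

Proof. Take $\lambda$ so large that $\delta:=\delta(\lambda)\le1/4$, and put $E_n:=\max_{k\le n}\gamma^{-k}\|w_k-V\|$. By Lemma 2.2, $V=\mathcal U(f+\lambda V,g)$. Lemma 2.3, monotonicity and (2.5) give

$$\|y_{n+1}-V\|\le\max\{\theta\|y_n-V\|,\ \|z_{n+1}\|\}.$$

Since $\theta\le\gamma$, induction and Lemma 2.4 yield $\gamma^{-n}\|y_n-V\|\le\max\{E_0,\delta E_n\}$. Adding the bound for $z_n$, we obtain $E_n\le E_0+2\delta E_n$. Thus $E_n\le2E_0$. □

We now turn to general $\mathsf F$ and $\mathsf G$, under hypotheses taken from [1, Assumptions 2.1 and 2.2].

**Assumption 2.2.**

*(i) $\mathsf F$ and $\mathsf G$ are monotone and convex, and $\mathsf F(u+c)\le\mathsf Fu+ac$ and $\mathsf G(u+c)\le\mathsf Gu+c$ for constants $c\ge0$.*

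*(ii) There are $w_+\in\mathbb X$ and $\kappa>0$ with $\mathcal T_{\mathsf F,\mathsf G}w_+\le w_+-\kappa$.*

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $V\in\mathbb X$ solve (2.3). For every $r>0$ there are positive constants $b$, $C$ and $\lambda_1$ such that*

$$\|w_n-V\|\le C\Big(\frac\lambda{\lambda+b}\Big)^n\quad\text{whenever }\lambda\ge\lambda_1\text{ and }\|w_0-V\|\le r.$$

Proof. The map

$$\Phi(y,t):=\mathcal U(\mathsf Fy+\lambda y+ta\kappa,\ \mathsf Gy+t\kappa)$$

is jointly convex, and $\Phi(V,0)=V$ by Lemma 2.2. Set $W:=\mathcal T_{\mathsf F,\mathsf G}w_++\kappa+c$, with $c\ge0$ so large that $\Psi:=W-V\ge\max\{r,\kappa\}$. Then $W\le w_++c$. By Lemma 2.2, (2.5) and Assumption 2.2 *(i)*,

$$W=\mathcal U(\mathsf Fw_++ac+\lambda W+a\kappa,\ \mathsf Gw_++c+\kappa)\ge\Phi(W,1).$$

For $t\in[0,1]$, convexity now gives

$$\Phi(V+t\Psi,t)\le V+t\Psi,\qquad \Phi(V-t\Psi,-t)\ge2V-\Phi(V+t\Psi,t)\ge V-t\Psi. \tag{2.6}$$

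Let $b:=a\kappa/(4\|\Psi\|)\le a/4$. Take $\lambda\ge2a$ so large that $\varepsilon(\mu)<1$ and $48\,\delta(\lambda)\|\Psi\|\le\kappa$. Note that $\gamma^{-1}\le9/8$. We show by induction that

$$|y_k-V|\le\gamma^k\Psi,\qquad\|z_k\|\le\gamma^k\kappa/4. \tag{2.7}$$

This is clear for $k=0$. Suppose that it holds for $k\le n$, and put $t:=\gamma^{n+1}$. Then $\|w_k-V\|\le2\gamma^k\|\Psi\|$ for $k\le n$.

By (2.1) and Assumption 2.2 *(i)*, the map $\mathcal T_\lambda$ has Lipschitz constant at most $2(1+\varepsilon(\mu))+1\le5$. It fixes $V$, so $\|w_{n+1}-V\|\le12t\|\Psi\|$. Lemma 2.4 then gives $\|z_{n+1}\|\le t\kappa/4$.

Since $\gamma^n=t(1+b/\lambda)$, we also have

$$y_n\le V+t\Psi+\frac{ta\kappa}{4\lambda},\qquad w_n\le V+t\Psi+\frac{t\kappa}2.$$

Consequently,

$$\mathsf Fw_n+\lambda y_n\le\mathsf F(V+t\Psi)+\lambda(V+t\Psi)+ta\kappa,\qquad\mathsf Gw_n-z_{n+1}\le\mathsf G(V+t\Psi)+t\kappa.$$

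Lemma 2.3 and (2.6) give $y_{n+1}\le V+t\Psi$. The corresponding lower bounds give $y_{n+1}\ge\Phi(V-t\Psi,-t)\ge V-t\Psi$. This proves (2.7), and the theorem follows with $C=2\|\Psi\|$. □

### 2.2. The exact rate

In this subsection $\mathsf F\equiv f$, $\mathsf G\equiv g$, and $\lambda\ge0$ is arbitrary. Assumption 2.1 is replaced by the following.

**Assumption 2.3.** *$X$ and $Y$ are Lévy processes on $\mathbb R^d$, $Y$ is symmetric, and $\mathbb X=BUC(\mathbb R^d)$. The operators $\mathcal R^0_\mu$ and $\mathcal K_\mu$ are convolutions with integrable functions.*

By the resolvent identity and (2.2), this does not depend on $\mu$. Normalise the exponents by $\mathcal Ae^{i\xi\cdot x}=-\psi(\xi)e^{i\xi\cdot x}$, and similarly for $\psi_0\ge0$. Put $\beta:=\psi-\psi_0$. Then $Mu(x)=\int u(x+y)k(y)\,\mathrm dy$ for some $k\in L^1$, and

$$Me^{i\xi\cdot x}=m(\xi)e^{i\xi\cdot x},\qquad m:=\frac{\lambda-\beta}{\mu+\psi_0}.$$

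Thus $\rho(\lambda)=\sup|m|$. We define the threshold

$$\lambda_c:=\sup_{\xi\in\mathbb R^d}\Lambda(\xi),\qquad\Lambda:=\frac{|\beta|^2-(a+\psi_0)^2}{2(a+\operatorname{Re}\psi)}. \tag{2.8}$$

We first reduce the problem to products of linear operators. For $0\le q\in\mathcal C_b^\infty$, let

$$\mathcal N_qu(x):=(\mu+q-\mathcal A_0)^{-1}u(x)=\boldsymbol E^0\int_0^\infty e^{-\mu t-\int_0^tq(x+Y(s))\mathrm ds}\,u(x+Y(t))\,\mathrm dt,$$

and put $\Pi_qh:=h-\mathcal N_q(qh)$. The formula shows that $\|\mathcal N_q\|\le1/\mu$ and $\|\Pi_q\|\le2$. Differentiating it in $x$ shows that $\Pi_q$ preserves $\mathcal C_b^\infty$.

**Lemma 2.5.** *For $w,w'\in\mathbb X$, the function $\mathcal T_\lambda^nw-\mathcal T_\lambda^nw'$ is a uniform limit of functions of the form $\Pi_{q_n}M\cdots\Pi_{q_1}M(w-w')$.*

Proof. Since the operators $\Pi_qM$ are uniformly bounded, it is enough to treat $n=1$. Let $v_p$ and $v_p'$ be the penalised approximations of $\mathcal T_\lambda w$ and $\mathcal T_\lambda w'$. Put

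$$h:=M(w-w'),\qquad v:=v_p-v_p',\qquad \pi:=p(g-v'_p)^+-p(g-v_p)^+.$$

Then $\pi v\ge0$, $|\pi|\le p|v|$ and $h-v=\mathcal R^0_\mu\pi$. For any $q$, we have $(\mu+q-\mathcal A_0)(h-v)=qh+\pi-qv$. Hence

$$\|v-\Pi_qh\|\le\|\pi-qv\|/\mu.$$

For $\eta>0$, the function $\tilde q:=\pi v/(v^2+\eta^2)$ is nonnegative, lies in $\mathbb X$, and satisfies $\|\pi-\tilde qv\|\le p\eta/2$. Mollifying $\tilde q$, we can make $\|v-\Pi_qh\|$ arbitrarily small. It remains to let $p\to\infty$. □

The bound $\|\Pi_q\|\le2$ is too weak to iterate. We therefore introduce a localised energy norm in which $\Pi_q$ is almost a contraction.

Let $\Sigma_0$ and $\nu_0$ be the Gaussian covariance and the Lévy measure of $Y$. Define a gradient with values in the Hilbert space $\mathbb R\oplus\mathbb R^d\oplus L^2(\nu_0)$ by

$$\mathcal Du(x):=\Big(\sqrt\mu\,u(x),\ (\Sigma_0/2)^{1/2}\nabla u(x),\ y\mapsto\frac{u(x+y)-u(x)}{\sqrt2}\Big).$$

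For $\zeta>0$, put $\phi_z(x):=e^{-\zeta|x-z|}$ and

$$N(u):=\sup_{z\in\mathbb R^d}\|\phi_z\mathcal Du\|_2.$$

This is a translation invariant norm on $\mathcal C_b^\infty$, and

$$\sqrt\mu\,\sup_z\|\phi_zu\|_2\le N(u)\le C_\zeta(\|u\|+\|\nabla u\|). \tag{2.9}$$

**Lemma 2.6.** *Suppose Assumption 2.3 holds, and let $r>\rho(\lambda)$. If $\zeta$ is small enough, then for all $h\in\mathcal C_b^\infty$ and all $q$,*

$$N(\Pi_qh)\le2N(h),\qquad N(\Pi_qMh)\le rN(h).$$

Proof. *The operator $\Pi_q$.* Put $v:=\Pi_qh$ and $u:=h-v$, so that $(\mu-\mathcal A_0)u=qv$. Write $\phi=\phi_z$. Since $Y$ is symmetric, integration by parts gives

$$0\le\int\phi^2v\,(\mu-\mathcal A_0)u=\int\langle\mathcal D(\phi^2v),\mathcal Du\rangle=\int\phi^2\langle\mathcal Dv,\mathcal Du\rangle+J, \tag{2.10}$$

where

$$J=\frac12\int v\,\nabla(\phi^2)\cdot\Sigma_0\nabla u+\frac12\iint\big(\phi^2(x+y)-\phi^2(x)\big)v(x+y)\big(u(x+y)-u(x)\big)\nu_0(\mathrm dy)\,\mathrm dx.$$

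In the first integral we use $|\nabla(\phi^2)|\le2\zeta\phi^2$. In the second, for $|y|\le s$, we use

$$|\phi^2(x+y)-\phi^2(x)|\le2\sinh(\zeta|y|)\,\phi(x)\phi(x+y).$$

For $|y|>s$ we expand the product into four terms. By the Cauchy–Schwarz inequality and (2.9), each has integral in $x$ at most $N(u)N(v)/\mu$ in absolute value. Altogether,

$$|J|\le C\Big[\zeta+\Big(\int_{|y|\le s}\sinh^2(\zeta|y|)\,\nu_0(\mathrm dy)\Big)^{1/2}+\nu_0(|y|>s)\Big]N(u)N(v),$$

where $C$ depends only on $\mu$ and $\Sigma_0$. Choosing $s$ large and then $\zeta$ small, we get $|J|\le\eta N(u)N(v)$, where $\eta=\eta(\zeta)\to0$ as $\zeta\to0$.

Insert $u=h-v$ in (2.10) and take the supremum over $z$. This gives $N(v)^2\le N(v)N(h)+\eta N(v)(N(h)+N(v))$, that is,

$$N(\Pi_qh)\le\frac{1+\eta}{1-\eta}\,N(h). \tag{2.11}$$

*The operator $M$.* Choose $\sigma>0$ with $\rho(\lambda)+2\sigma<r$. Write $k=k_1+k_2$, where $k_1$ is smooth and supported in a ball $\{|y|\le R\}$, and $\|k_2\|_1\le\sigma$. Let

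$$M=M_1+M_2 \tag{2.12}$$

be the corresponding splitting. Minkowski's inequality and translation invariance give $N(M_2h)\le\sigma N(h)$.

The operator $M_1$ commutes with $\mathcal D$, and its $L^2$ norm is at most $\rho(\lambda)+\sigma$ by Plancherel's theorem. For $|y|\le R$ we have $|\phi(x)-\phi(x+y)|\le(e^{\zeta R}-1)\phi(x+y)$. Therefore

$$\|\phi\,\mathcal DM_1h\|_2\le\|M_1(\phi\,\mathcal Dh)\|_2+(e^{\zeta R}-1)\|k_1\|_1\|\phi\,\mathcal Dh\|_2.$$

Hence $N(Mh)\le\big(\rho(\lambda)+2\sigma+(e^{\zeta R}-1)\|k_1\|_1\big)N(h)$. Together with (2.11), this proves the lemma for small $\zeta$. □

**Theorem 2.3.** *Suppose Assumption 2.3 holds, and let $\lambda\ge0$.*

*(i) For every $r>\rho(\lambda)$ there is $C$ such that, for all $f,g,w,w'\in\mathbb X$ and all $n$,*

$$\|\mathcal T_\lambda^nw-\mathcal T_\lambda^nw'\|\le Cr^n\|w-w'\|.$$

*(ii) There are $f,g\in\mathcal C_b^\infty$ for which the iteration started at $w_0=g$ satisfies $\|w_n-V\|\ge\min\{\rho(\lambda),1\}^n$ for all $n$.*

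*(iii) The threshold $\lambda_c$ is finite, and $\rho(\lambda)<1$ if and only if $\lambda>\lambda_c$.*

*Consequently, $w_n\to V$ uniformly for all data if and only if $\lambda>\lambda_c$. In that case the largest possible value of $\limsup_n\|w_n-V\|^{1/n}$ is $\rho(\lambda)$.*

Proof. *(i)* By Lemma 2.5, it is enough to bound the norm of $\Pi_{q_n}M\cdots\Pi_{q_1}M$ uniformly in $q_1,\dots,q_n$. Take $\zeta$ and the splitting (2.12) from Lemma 2.6. Then $\|\Pi_qM_2\|\le2\sigma<r$. Since $k_1$ is smooth with compact support, $M_1$ maps $\mathbb X$ into $\mathcal C_b^\infty$, and (2.9) gives

$$N(M_1h)\le C\|h\|\quad(h\in\mathbb X),\qquad\|M_1h\|\le CN(h)\quad(h\in\mathcal C_b^\infty). \tag{2.13}$$

Expand the product using (2.12). The term without $M_1$ has norm at most $r^n$. The $n$ terms with exactly one $M_1$ have norm at most $Cr^{n-1}$ each.

Group the remaining terms by the first and last positions $i<j$ at which $M_1$ occurs. Summing over all choices in between restores $M$ there. Each group therefore equals

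$$\big(\Pi_{q_n}M_2\cdots\Pi_{q_{j+1}}M_2\big)\,\Pi_{q_j}M_1\,\big(\Pi_{q_{j-1}}M\cdots\Pi_{q_{i+1}}M\big)\,\Pi_{q_i}M_1\,\big(\Pi_{q_{i-1}}M_2\cdots\Pi_{q_1}M_2\big).$$

Estimate the two outer blocks in the supremum norm and the middle block in the norm $N$, passing between the norms by (2.13). The group has norm at most $Cr^{n-2}$. The whole product thus has norm at most $C(n+1)^2r^n$. Since $r>\rho(\lambda)$ was arbitrary, *(i)* follows.

*(ii)* The function $m$ is continuous and vanishes at infinity, and $m(0)=\theta<1$. Hence there is $\xi$ with $|m(\xi)|=\min\{\rho(\lambda),1\}$. Take $g(x)=\cos(\xi\cdot x)$ and $f=2\mu$. Then $V=2\mu/a\ge2$.

We have $\mathcal S^0_\mu(h,g)=h$ whenever $h\ge g$. By induction,

$$w_n(x)=V(1-\theta^n)+\operatorname{Re}\big(m(\xi)^ne^{i\xi\cdot x}\big),$$

because for $n\ge1$ the right side is at least $2-1\ge g$. If $\xi\ne0$, then $\|w_n-V\|=V\theta^n+|m(\xi)|^n$. If $\xi=0$, then $\|w_n-V\|=(V-1)\theta^n\ge|m(0)|^n$.

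*(iii)* By the Riemann–Lebesgue lemma, $\psi_0\to\infty$ and $\beta/\psi_0\to0$ at infinity. Hence $\Lambda\to-\infty$, and the supremum in (2.8) is attained. Moreover,

$$(\mu+\psi_0)^2-|\lambda-\beta|^2=2(a+\operatorname{Re}\psi)(\lambda-\Lambda).$$

Thus $|m(\xi)|<1$ if and only if $\Lambda(\xi)<\lambda$, which proves *(iii)*.

The last assertions follow on taking $w'=V$ in *(i)* and using Lemma 2.2. □

**Remark 2.1.** Assumption 2.3 also covers pure jump processes. Let $\psi_0=|\xi|^\alpha$ and $\beta=c|\xi|^{\alpha'}$ with $0<\alpha'<\alpha<2$ and $c>0$, and let $p_t$ be the density of $Y(t)$. The kernel of $\mathcal K_\mu$ is $-c\int_0^\infty e^{-\mu t}(-\Delta)^{\alpha'/2}p_t\,\mathrm dt$. It is integrable because $\|(-\Delta)^{\alpha'/2}p_t\|_1=Ct^{-\alpha'/\alpha}$.

## 3. Application 1: Lévy processes with a Brownian part

Let $Y$ be a standard Brownian motion on $\mathbb R^d$, let $\mathbb X=BUC(\mathbb R^d)$, and let $\mathcal A=\frac12\Delta+\mathcal B$ with

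$$\mathcal Bu(x)=\ell\cdot\nabla u(x)+\int\big(u(x+y)-u(x)-y\cdot\nabla u(x)\mathbf 1_{|y|\le1}\big)\nu(\mathrm dy). \tag{3.1}$$

Here $\ell\in\mathbb R^d$ and $\nu$ is any Lévy measure. A linear change of variables brings every Lévy process with nondegenerate Gaussian covariance to this form.

### 3.1. Main results

We determine exactly when the scheme is defined. Put

$$\Sigma(r):=\int_{|y|<r}yy^{\mathsf T}\nu(\mathrm dy),\qquad\Sigma^\circ(r):=\Sigma(r)-\frac{\operatorname{tr}\Sigma(r)}d\,I.$$

**Proposition 3.1.** *The following are equivalent:*

*(i) $\int_0^1\|\Sigma^\circ(r)\|\,\mathrm dr/r<\infty$;*

*(ii) $\varepsilon(\mu)<\infty$;*

*(iii) Assumption 2.3 holds.*

*If they fail, then for all $\lambda$, $f$ and $g$, the right side of (1.2) is unbounded as $w_n$ ranges over the smooth compactly supported functions with $\|w_n\|\le1$.*

Proof. Let $\Gamma$ be the density of $\mathcal R^0_\mu$. It is even, and $\Gamma,\nabla\Gamma\in L^1$. On the core $\mathcal C_b^\infty$, the operator $\mathcal K_\mu=\mathcal R^0_\mu\mathcal B$ commutes with translations, and

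$$\mathcal K_\mu u(0)=\int uk_0+\int_{|y|\le1}\Big(\int uH_y\Big)\nu(\mathrm dy), \tag{3.2}$$

where

$$k_0:=-\ell\cdot\nabla\Gamma+\int_{|y|>1}(\Gamma(\cdot-y)-\Gamma)\,\nu(\mathrm dy)\in L^1,\qquad H_y:=\Gamma(\cdot-y)-\Gamma+y\cdot\nabla\Gamma.$$

Let $s_d$ be the area of the unit sphere, and put

$$\Omega_y(x):=\frac{d\,(y\cdot x)^2-|y|^2|x|^2}{s_d|x|^{d+2}}\,\mathbf 1_{2|y|<|x|<1}.$$

We claim that

$$\|H_y-\Omega_y\|_1\le C|y|^2\quad\text{for }|y|\le1. \tag{3.3}$$

Let $\Gamma_0$ be the fundamental solution of $-\frac12\Delta$, so that $\nabla\Gamma_0=-2x/(s_d|x|^d)$. Let $\chi$ be a smooth compactly supported function equal to $1$ on $\{|x|\le2\}$. The Laplacian of $\Gamma-\chi\Gamma_0$ lies in $L^p$ for some $p>1$, and $\Gamma$ and its derivatives decay exponentially. Elliptic regularity gives $\Gamma-\chi\Gamma_0\in W^{2,1}(\mathbb R^d)$, so this function contributes $O(|y|^2)$ to $\|H_y\|_1$.

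For $\chi\Gamma_0$ we distinguish three regions.

- On $\{|x|\le2|y|\}$, the contribution is at most $C|y|\int_{|x|\le3|y|}|x|^{1-d}\,\mathrm dx\le C|y|^2$.
- On $\{2|y|<|x|<1\}$, the second order Taylor term is $\Omega_y(x)$. The remainder is at most $C|y|^3|x|^{-d-1}$, whose integral is $O(|y|^2)$.
- Elsewhere, only points with $|x-ty|\ge1/2$, $0\le t\le1$, are involved. There $\chi\Gamma_0$ has bounded second derivatives and bounded support, so the contribution is $O(|y|^2)$.

This proves (3.3).

Each $\Omega_y$ has mean zero on spheres, and $\int|x||\Omega_y(x)|\,\mathrm dx\le C|y|^2$. By Fubini's theorem, (3.2) becomes

$$\mathcal K_\mu u(0)=\int u\tilde k+\int(u-u(0))\,\Omega,\qquad \Omega(x):=\frac{d\;x\cdot\Sigma^\circ(|x|/2)x}{s_d|x|^{d+2}}\,\mathbf 1_{|x|<1},$$

with $\tilde k\in L^1$. The map $S\mapsto\int_{|x|=1}|x\cdot Sx|$ is a norm on symmetric matrices. Hence $\Omega\in L^1$ if and only if *(i)* holds.

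If $\Omega\in L^1$, then $\int\Omega=0$, and $\mathcal K_\mu$ has the integrable kernel $\tilde k+\Omega$. This gives *(iii)*, and hence *(ii)*.

If $\Omega\notin L^1$, then $\mathcal K_\mu u(0)$ is unbounded over test functions $u$ supported away from $0$ with $\|u\|\le1$. So *(ii)* and *(iii)* fail. The last assertion follows by taking $\tau=\infty$ in (1.2). □

**Corollary 3.1.** *Suppose that $d=1$, or that $\nu$ is rotation invariant, or that $\int_{|y|<1}|y|^2\log(1/|y|)\,\nu(\mathrm dy)<\infty$. Then, for $\lambda\ge0$, the iteration converges uniformly for all data if and only if $\lambda>\lambda_c$, and its worst-case rate is then $\rho(\lambda)$.*

Proof. In the first two cases $\Sigma^\circ=0$. In the third case, the stated integral equals $\int_0^1\operatorname{tr}\Sigma(r)\,\mathrm dr/r$. Apply Proposition 3.1 and Theorem 2.3. □

For $d=1$ there is thus no restriction on $\nu$. In that case each step reduces, after a change of variables, to finding a concave majorant [13].

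### 3.2. Examples

**3.2.1. *Stable jumps.*** Let $\mathcal B=-c(-\Delta)^{\alpha/2}$ with $c>0$ and $0<\alpha<2$. Here $\beta=c|\xi|^\alpha$ is real, so $\Lambda=(\beta-\psi_0-a)/2$. In every dimension,

$$\lambda_c=\frac{2-\alpha}{4\alpha}(\alpha c)^{2/(2-\alpha)}-\frac a2.$$

The convergence is not explained by a one-step contraction. Let $d=3$ and $\alpha>1$, let $u(x)=e^{-|x|^2/(2t)}$, and let $Z$ be a standard Gaussian vector. If $\mu t\le1$, then

$$Mu(0)=\boldsymbol E\Big[\frac{\lambda t-ct^{1-\alpha/2}|Z|^\alpha}{\mu t+|Z|^2/2}\Big]\le C_1\lambda t-C_2t^{1-\alpha/2},$$

with $C_1,C_2>0$. Take $t=\eta\lambda^{-2/\alpha}$, with $\eta>0$ small and fixed. For some $C_3>0$ and all large $\lambda$,

$$\|M\|\ge M(1-2u)(0)\ge1-\frac a\mu+C_3\lambda^{1-2/\alpha}>1.$$

If $f=0$ and $g$ is a sufficiently negative constant, then $\mathcal T_\lambda=M$ on the unit ball. For such data, $\mathcal T_\lambda$ therefore increases some distances.

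**3.2.2. *Compound Poisson jumps.*** Let $d=1$, and let $\mathcal B$ generate a symmetric compound Poisson process with intensity $\lambda_0$ and $s^2:=\int y^2\nu(\mathrm dy)<1$.

The monotone scheme of [1, 4] takes $\lambda=\lambda_0$. By Theorem 2.3, its worst-case rate is exactly $\lambda_0/(\lambda_0+a)$. On the other hand, $0\le\beta(\xi)\le s^2\xi^2/2$, so

$$\rho(0)\le s^2$$

whatever $\lambda_0$ and $a$ are. For $a=0.05$, $\lambda_0=10$ and $s^2=1/4$, the monotone scheme has rate about $0.995$. The choice $\lambda=0$ has rate at most $0.25$.

## 4. Application 2: Other unbounded perturbations

We verify Assumption 2.1 in two cases outside the scope of Theorem 2.3. In both, Theorems 2.1 and 2.2 apply.

### 4.1. State dependent intensity

Let $\mathcal B_0$ be of the form (3.1), with $\int_{|y|\le1}|y|^\alpha\nu(\mathrm dy)<\infty$ for some $\alpha\in(1,2)$. Let $0\le c\in\mathcal C_b^\infty$. We take $\mathbb X=\mathcal C_*(\mathbb R^d)$, $\mathcal A_0=\frac12\Delta$ and $\mathcal A=\frac12\Delta+c\,\mathcal B_0$.

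Estimate (4.1) below shows that $c\,\mathcal B_0$ has relative bound zero with respect to $\mathcal A_0$. Thus $\mathcal A$ generates a Feller process, for which the test functions and the constants span a core. The process is conservative because the coefficients are bounded (see [14]).

**Proposition 4.1.** *In this setting, $\varepsilon(\mu)=O(\mu^{\alpha/2-1})$ as $\mu\to\infty$.*

Proof. For $\mu=1$, estimate (3.3) and the integrability of $\Gamma$ and $\nabla\Gamma$ give $\|H_y\|_1\le C|y|^\alpha$ for all $y$. By Brownian scaling,

$$\|H_y\|_1\le C\mu^{\alpha/2-1}|y|^\alpha,\qquad\|\nabla\Gamma\|_1=C\mu^{-1/2},\qquad\|\Gamma\|_1=1/\mu.$$

Hence (3.2) gives, for $\mu\ge1$ and $u\in\mathcal C_b^\infty$,

$$\|\mathcal B_0\mathcal R^0_\mu u\|=\|\mathcal R^0_\mu\mathcal B_0u\|\le C\mu^{\alpha/2-1}\|u\|. \tag{4.1}$$

Put $v:=\mathcal R^0_\mu\mathcal B_0u$. By the product rule,

$$\mathcal R^0_\mu(c\,\mathcal B_0u)=\mathcal R^0_\mu\big(c(\mu-\mathcal A_0)v\big)=cv+\operatorname{div}\mathcal R^0_\mu(v\nabla c)-\tfrac12\mathcal R^0_\mu(v\Delta c).$$

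The right side is bounded by $C\|v\|$, uniformly in $\mu\ge1$. □

### 4.2. Risk processes with a deterministic base

Let $\mathbb X=BUC(\mathbb R)$, $Y(t)=x+t$ and $X(t)=x+t-S(t)$, where $S$ is a driftless subordinator with Lévy measure $\nu$. Each step of the scheme is then a deterministic maximisation:

$$\mathcal S^0_\mu(h,g)(x)=h(x)+\sup_{t\ge0}e^{-\mu t}(g-h)(x+t).$$

**Proposition 4.2.** *If $\int_0^1y\log(1/y)\,\nu(\mathrm dy)<\infty$, then Assumption 2.1 holds.*

Proof. The kernel of $\mathcal R^0_\mu$ is $e^{-\mu t}\mathbf 1_{t>0}$. Its $L^1$ distance from its translate by $y$ is $2(1-e^{-\mu y})/\mu$. Hence

$$\varepsilon(\mu)\le2\int\min\{y,1/\mu\}\,\nu(\mathrm dy).$$

For $\mu\ge e$ and $y\le1/e$, we have $\min\{y,1/\mu\}\log\mu\le y\log(1/y)$. Since $\nu((1/e,\infty))<\infty$, dominated convergence finishes the proof. □

This includes the gamma risk process, which has infinitely many claims in every time interval.

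## 5. Application 3: Impulse control and zero discount

We apply Theorem 2.2 to two problems considered in [1].

*Impulse control.* Let $\mathsf E=\mathbb R^d$, with $\mathbb X=BUC(\mathbb R^d)$ or $\mathcal C_*(\mathbb R^d)$. Take

$$\mathsf F\equiv f,\qquad \mathsf Gu(x)=\sup_y\{u(x+y)-K(y)\},$$

where $K$ is continuous, $K\ge\kappa>0$, and $K(y)\to\infty$ as $|y|\to\infty$.

*Zero discount.* Let $f\le-c<0$, and consider (1.1) without discounting. As in [1, Section 5], fix any $a>0$ and take $\mathsf Fw=aw+f$ and $\mathsf G\equiv g$.

In both cases, by [1, Theorems 2.3 and 2.4], equation (2.3) has a unique solution $V\in\mathcal C_b(\mathsf E)$. It is the viscosity solution of

$$\min\{aw-\mathcal Aw-\mathsf Fw,\ w-\mathsf Gw\}=0.$$

Moreover, $V$ is the uniform limit of the iterates of $\mathcal T_{\mathsf F,\mathsf G}$ started from a constant, so $V\in\mathbb X$ by Lemma 2.1. In the second case $V$ is the undiscounted value function [1, Corollary 5.2].

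**Corollary 5.1.** *Suppose Assumption 2.1 holds. In each of the two problems, and for each $w_0\in\mathbb X$, the iteration (2.4) converges to $V$ uniformly and geometrically for all sufficiently large $\lambda$.*

Proof. Assumption 2.2 *(i)* is immediate. For *(ii)*, observe that for constant $w_+$,

$$\mathcal T_{\mathsf F,\mathsf G}w_+\le\max\{\sup\mathsf Fw_+/a,\ \sup\mathsf Gw_+\}.$$

In the first problem take $w_+=\|f\|/a+\kappa$. In the second take $\kappa=c/a$ and $w_+=\|g\|+\kappa$. Now apply Theorem 2.2. □

## Conclusion

The iterative optimal stopping method does not need the perturbation to be bounded, nor the killing rate to dominate the jump intensity. Under Assumption 2.1 it converges geometrically for large killing rates. For Lévy processes satisfying Assumption 2.3, the symbol (1.3) determines both the admissible killing rates and the exact worst-case speed.

Some questions remain. We do not know whether the logarithm in Assumption 2.1 can be removed for general Feller processes, or whether $\lambda_1$ in Theorem 2.2 can be chosen independently of the starting point. Symmetry of the base is used in (2.10), and we have not determined the exact rate without it. As in [1], unbounded rewards are not covered.
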